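# A SQUARE-ROOT LAW FOR OVERFITTING IN LINEAR BATCH Q-LEARNING WITH MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How long can Q-learning train on a fixed batch before it overfits? We answer this for bounded linear features, a target network and projected weights, in the worst case over the dimension and the number of actions. With $n$ independent transitions and step sizes summing to $t\ge1$, the generalisation gap is $O(t\sqrt{\log n/n})$ with high probability, without realisability or coverage. This is tight up to logarithms for full-batch steps, provided that $t$ is at least polylogarithmic and the number of target updates is between logarithmic and polynomial in $n$. Overfitting therefore sets in at $t\approx\sqrt n$. Past that time, the algorithm can incur constant regret in an MDP with linear action values and vanishing inherent Bellman error, where fresh data in each epoch would give an optimal policy. This MDP has exponentially many actions, most of which the data do not cover. With stepwise projection and logarithmically many epochs, the best target period gives a worst-case squared backup error of about $n^{-1/3}$. Distilling the target network improves this to about $n^{-1/2}$, however often the batch is reused.

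## 1 INTRODUCTION

A fitted reinforcement learning (RL) algorithm solves a sequence of regressions on the same transitions, and each fit supplies the labels for the next. The usual guarantees for regression need labels that were fixed in advance. After the first fit, the labels depend on the whole batch.

*Stability and Generalisation in Batch RL* (Anonymous; SGB below) proposes that such algorithms generalise when they train quickly, and that the number $K$ of steps between target updates trades bias against overfitting. It supports this with an in-expectation stability bound for linear policy evaluation, and leaves control and high-probability bounds open.

In policy evaluation, training time has little effect on the worst-case gap. Once the weights are projected onto a ball, the Rademacher bound for linear classes gives $O(n^{-1/2})$ for every $K$ (Bartlett & Mendelson, 2002). Control is different. Its labels contain $\max_a\phi(s',a)^\top w$, and such maxima have no dimension-free uniform convergence over the ball. The stability recursion of Hardt et al. (2016) gives $e^{O(t)}/n$, where $t$ is the sum of the step sizes. With many actions and features, neither tool helps once $t$ exceeds order $\log n$.

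We show that both proposals of SGB hold in this setting, and determine their rates up to logarithms.

- The gap is $\tilde O(t/\sqrt n)$ with high probability, for any rule that selects minibatches (Theorem 1).
- Full-batch training attains this rate on a suitable MDP, under mild conditions on $t$ and the number of epochs. The learned policy then has regret of the same order (Theorem 2). For comparison, regression with fixed labels is stable until $t\approx n$.
- With stepwise projection and logarithmically many epochs, the best training time per epoch is about $n^{1/3}$, and no target period attains the regression rate (Theorem 3). A short distillation step does attain it (Theorem 4).

## 2 RELATED WORK

Our algorithm is the control version of the partially fitted method of SGB, which builds on Bousquet & Elisseeff (2002) and Hardt et al. (2016).

Analyses of fitted Q-iteration handle reuse in two ways. Some give each regression independent data (Fan et al., 2020; the FQI bounds of Duan et al., 2021). Others bound the capacity of the class of possible labels (Antos et al., 2007; Munos & Szepesvári, 2008; Chen & Jiang, 2019; Nguyen-Tang et al., 2021). Recent results for continuous and function-valued actions rely on smoothness or entropy conditions (Haußmann et al., 2026; Lin et al., 2026). For our class, the covering bound of Zhang (2002) gives a gap of $\tilde O(\sqrt{\log|\mathcal A|/n})$. Our upper bounds involve neither $|\mathcal A|$ nor the dimension. The lower bounds of Wang et al. (2020) and Zanette (2021) concern data that lack the necessary information. In ours the data suffice, and reuse causes the failure.

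The closest constructions come from stochastic convex optimisation. Shalev-Shwartz et al. (2010) and Feldman (2016) show that uniform convergence fails there, and Amir et al. (2021) show that gradient descent can overfit. We borrow Feldman's exponentially large family of separated directions. From Schliserman et al. (2024) we borrow the idea of storing the sample in the weights under random identifiers, then decoding it by a maximum over possible samples. These gradient descent constructions use gradients that change abruptly. Q-learning has an $O(1)$-Lipschitz update along observed features only, so we must amplify a very small signal across target updates.

Symmetrisation over sample-dependent classes appears in Cannon et al. (2002). Our distillation step combines the perceptron argument (Novikoff, 1962) with sample compression (Littlestone & Warmuth, 1986).

## 3 PRELIMINARIES

We consider an MDP with discount $\gamma\in[0,1)$ and a finite action set $\mathcal A$ of any size. Values are approximated by $Q_w(s,a)=\phi(s,a)^\top w$, with features in a Euclidean space of any dimension. We write $\mathbb B$ for its unit ball and $\mathcal T$ for the Bellman optimality operator. The letters $c,C$ denote positive absolute constants, and $n\ge2$.

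**Assumption 1** *Features satisfy $\|\phi(s,a)\|\le1$, and rewards lie in $[-1,1]$.*

This is assumed throughout.

### 3.1 BATCH CONTROL

The batch $D$ consists of $n$ independent transitions $z_i=(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$. Put $\phi_i=\phi(s_i,a_i)$. Target weights $\bar w$ give a transition the label
$$Y_{\bar w}(z)=r+\gamma\max_{a'}Q_{\bar w}(s',a').$$

---
**Algorithm 1** Partially Fitted Linear Q-Learning

**Input:** batch $D$, step size $\alpha\in(0,1]$, target period $K$, number of epochs $N$

1. Set $w_0=0$.
2. For $m=0,\dots,N-1$:
   - Set $w=w_m$.
   - Repeat $K$ times: choose a minibatch $U\subseteq[n]$ and set
   $w\leftarrow w+\frac{\alpha}{|U|}\sum_{i\in U}\big(Y_{w_m}(z_i)-\phi_i^\top w\big)\phi_i$.
   - Let $w_{m+1}$ be the projection of $w$ onto $\mathbb B$.
3. Return $w_N$.

---

*Full-batch* steps use $U=[n]$. With *stepwise projection*, $w$ is also projected after every step. The training times per epoch and in total are
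$$\tau=\alpha K,\qquad t=N\tau .$$

### 3.2 MEASURES OF OVERFITTING

Let $P$ and $P_n$ denote population and batch averages. The *generalisation gap* is the test error minus the training error:
$$\mathcal G(w)=(P-P_n)\big(Q_w(s,a)-Y_w(z)\big)^2 .$$
An ideal epoch would output $\Pi\mathcal TQ_{w_m}$, where $\Pi$ is the $L^2(\mu)$ projection onto $\{Q_\theta:\theta\in\mathbb B\}$. The *backup error* of the final epoch is
$$\mathcal E=\|Q_{w_N}-\Pi\mathcal TQ_{w_{N-1}}\|_{L^2(\mu)}^2 .$$
The *regret* is the value lost from the initial state by the greedy policy of $Q_{w_N}$. The *inherent Bellman error* is $\sup_{w\in\mathbb B}\inf_{\theta\in\mathbb B}\|Q_\theta-\mathcal TQ_w\|_\infty$.

## 4 TRAINING TIME AND GENERALISATION IN BATCH CONTROL

We first bound the size of the set of weights that the algorithm can reach. We then show that the algorithm can exploit almost all of this freedom. Full proofs are in the appendix.

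### 4.1 PARTIALLY FITTED Q-LEARNING GENERALISES BEFORE TIME $\sqrt n$

**Lemma 1** *For any choice of minibatches, with or without stepwise projection, every $w_m$ has the form $\sum_i\lambda_i\phi_i$ with $\sum_i|\lambda_i|\le6t$.*

The set of such vectors depends on the batch, which motivates the next definition. The Gaussian width of a set $W$ is $\mathbb E\sup_{w\in W}g^\top w$, for a standard Gaussian vector $g$.

**Definition 1 (Envelope)** *An envelope of width $\omega$ assigns to each unordered collection $D$ of transitions a compact set $W(D)\subseteq\mathbb B$ containing $0$. The set grows with $D$, and has Gaussian width at most $\omega$ whenever $|D|\le2n$.*

**Lemma 2** *Let $W$ be an envelope of width $\omega$, and let $\Sigma=P\phi\phi^\top$.*

*(i) With probability at least $1-\delta$, $\ \sup_{w\in W(D)}|\mathcal G(w)|\le C\big(\omega+\sqrt{\log(2/\delta)}\big)/\sqrt n$.*

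*(ii) The variable $Z=\sup_{w\in W(D)}\|(\Sigma+n^{-1/2}I)^{-1/2}(P-P_n)Y_w\phi\|$ satisfies $\mathbb EZ^2\le C(\omega^2/n+n^{-1/2})$.*

The vectors in $\mathbb B$ of the form given by Lemma 1 make up an envelope of width $6t\sqrt{2\log(4n)}$. This proves our first result.

**Theorem 1** *For any minibatch rule, including adaptive ones, with probability at least $1-\delta$,*
$$\max_{m\le N}|\mathcal G(w_m)|\le C\,\frac{t\sqrt{\log n}+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

The bound transfers off distribution. Under any state-action distribution with density at most $\rho_{max}$ relative to $\mu$, even one chosen from the batch, the test error is at most $\rho_{max}$ times the sum of the training error and this bound.

### 4.2 PARTIALLY FITTED Q-LEARNING CAN OVERFIT AT TIME $\sqrt n$

We now state the main result.

**Theorem 2** *Let $n$ be sufficiently large and $50\log n\le N\le n^{10}$. Let $\alpha$, $K$ and $\kappa\in(0,1]$ satisfy $\kappa^2t\ge\log^4n$, and put*
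$$\Delta=\min\Big\{1,\frac{\kappa t}{\sqrt n\,\log n}\Big\}.$$
*There are a finite MDP with $\gamma=1/2$, features and a distribution $\mu$ for which the following hold. Algorithm 1 uses full-batch steps, with or without stepwise projection.*

*(i) For every policy $\pi$, $Q^\pi=Q_\theta$ for some $\theta\in\mathbb B$. The inherent Bellman error is at most $\kappa$. There are $O(n^3)$ features and $e^{O(n\log n)}$ actions.*

*(ii) With probability at least $1-C/n$,*
$$\mathcal G(w_N)\ge c\Delta,\qquad \text{regret}\ge c\Delta,\qquad\mathcal E\ge c\Delta^2 .$$

*(iii) If each epoch instead uses its own independent batch of size $n'\ge C\Delta^{-2}\log n$, the regret is zero with probability at least $1-1/n$.*

With $\kappa=1$, this matches Theorem 1 up to a factor $\log^{3/2}n$. If $t/(\sqrt n\log n)\to\infty$, we may take $\kappa=\max\{\sqrt n\log n/t,\ \log^2n/\sqrt t\}$. The inherent Bellman error then vanishes while the regret stays constant. If $N\le\log^4n$, part (iii) applies with $n'=\lfloor n/N\rfloor$, so splitting the same batch among the epochs removes the failure.

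The construction has four stages.

1. **Store.** A brief pulse in the labels writes the observed next states of some transitions into the weights.
2. **Decode.** There is an action for each possible stored table. Only the action for the true table has positive value. It writes a codeword with about $d$ bits into $d$ further coordinates, at a polynomially small scale.
3. **Amplify.** Other actions recognise the codeword and reinforce it. A codeword of norm $A$ yields labels of order $A$, which increase its norm at a rate of order $A/\sqrt d$. It reaches constant size in time about $\sqrt d\log n$.
4. **Overfit.** The codeword raises the values of next states that happen to be under-represented in the table. This biases a sample mean by about $\sqrt{d/n}$.

Taking $\sqrt d\approx t/\log n$ gives the rate.

The MDP depends on $\alpha$ and $K$ only through $\tau$. As $\alpha\to0$ with $\tau$ and $N$ fixed, full-batch steps and uniformly sampled single-transition steps have the same ODE limit. The inequalities behind (ii) hold with a margin, so (ii) also holds for single-transition steps once $\alpha$ is small enough.

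### 4.3 THE BIAS-VARIANCE TRADE-OFF IN THE TARGET PERIOD

**Theorem 3** *With full-batch steps and stepwise projection,*
$$\mathbb E\,\mathcal E\le C\Big(\frac1\tau+\frac{t^2\log n}{n}\Big).$$
*Conversely, for large $n$, $50\log n\le N\le n^{10}$ and any $\alpha,K$, some problem has*
$$\mathbb E\,\mathcal E\ge c\min\Big\{1,\ \frac1t+\frac{t^2}{n\log^2n}\Big\}.$$

Suppose $N$ is polylogarithmic and in this range. Up to logarithms, the worst-case error is then $1/(\alpha K)+(\alpha K)^2/n$, capped at a constant. Its minimum is $n^{-1/3}$, at $\alpha K\approx n^{1/3}$. The minimax rate for regression over $\mathbb B$ is $n^{-1/2}$ (Shamir, 2015), so no target period recovers it.

### 4.4 A DISTILLED TARGET NETWORK RECOVERS THE REGRESSION RATE

The codeword above barely changes the predictions on the batch, yet copying the weights passes it to the next epoch. We can instead copy only the predictions.

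Let $\epsilon=(\log n/n)^{1/4}$, and let $w$ be the weights at the end of an epoch. Start from $u=0$. While some $i$ has $|\phi_i^\top(w-u)|>\epsilon$, add $\epsilon\,\mathrm{sign}(\phi_i^\top(w-u))\,\phi_i$ to $u$ and project onto $\mathbb B$. Then set $w_{m+1}=u$.

**Theorem 4** *Distillation stops within $\epsilon^{-2}$ updates. With full-batch steps, stepwise projection and distillation, for every $N$,*
$$\mathbb E\,\mathcal E\le C\Big(\frac1\tau+\sqrt{\frac{\log n}{n}}\Big).$$
*With probability at least $1-\delta$, also $\max_m|\mathcal G(w_m)|\le C\big(\epsilon+\sqrt{\log(2/\delta)/n}\big)$.*

Neither bound grows with $K$ or $N$.

## 5 CONCLUSIONS

For linear batch Q-learning with unrestricted action sets, the worst-case gap is $t/\sqrt n$ up to logarithms, in the range covered by Theorem 2. This gives a sharp trade-off in the target period, which distillation removes.

The lower bound has limitations. Its MDP is built for the given $\tau$ and $N$, and its maximising actions are not covered by the data. It has exponentially many actions, although the covering bound of Section 2 shows that a constant gap requires $\log|\mathcal A|=\tilde\Omega(n)$. We have not determined the threshold when the inherent Bellman error is exactly zero.

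## A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Projection multiplies $w$ by a number in $(0,1]$. It therefore suffices to show $\sum\alpha\,\mathbb E_U|e_i|\le6\tau$, where the sum runs over the steps of one epoch, $e_i$ is the current residual and $\mathbb E_U$ is the minibatch average. With stepwise projection, $|e_i|\le3$ and we are done.

Otherwise put $u=w-w_m$ and $b_i=Y_{w_m}(z_i)-\phi_i^\top w_m$. Then $|b_i|\le3$ and $e_i=b_i-\phi_i^\top u$, so $2e_i\phi_i^\top u=b_i^2-e_i^2-(\phi_i^\top u)^2$. As $\alpha\le1$, one step increases $\|u\|^2$ by at most
$$2\alpha\,\mathbb E_U[e_i\phi_i^\top u]+\alpha^2\mathbb E_Ue_i^2\le\alpha\,\mathbb E_U[b_i^2-(\phi_i^\top u)^2].$$
Since $u$ starts at zero, $\sum\alpha\,\mathbb E_U(\phi_i^\top u)^2\le9\tau$. Cauchy–Schwarz gives $\sum\alpha\,\mathbb E_U|e_i|\le3\tau+3\tau$. ∎

For Lemma 2 we use Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If a process on a Euclidean set $V$ has $\|X_u-X_v\|_{\psi_2}\le L\|u-v\|$, then for $p\ge1$,
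$$\Big\|\sup_{u,v\in V}|X_u-X_v|\Big\|_{L^p}\le CL\big(\mathrm{width}(V)+\sqrt p\,\mathrm{diam}(V)\big).\tag{1}$$

**Proof of Lemma 2.** Let $D'$ be an independent batch. By Jensen's inequality, replacing $P$ by the average over $D'$ can only increase the moments of either supremum. So can enlarging $W(D)$ to $W(D\cup D')$. The latter set is unchanged when $z_i$ is swapped with its counterpart in $D'$. We may therefore insert independent random signs in front of the $n$ differences, and condition on $D,D'$.

(i) The loss is $12$-Lipschitz on $\mathbb B$. Thus (1) applies with $L=C/\sqrt n$, and the process at $w=0$ has $L^p$ norm at most $C\sqrt{p/n}$. Apply Markov's inequality with $p=\max\{1,\log(1/\delta)\}$.

(ii) Write $Z$ as the supremum of $(P-P_n)Y_w\phi^\top u$ over $w\in W(D)$ and the ellipsoid $u^\top(\Sigma+n^{-1/2}I)u\le1$. Let $\tilde\Sigma$ be the second moment matrix of the $2n$ features. Set
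$$R^2=\sup_uu^\top\tilde\Sigma u\le1+\sqrt n\,\|\tilde\Sigma-\Sigma\|.$$
A Frobenius variance bound gives $\mathbb ER^2\le2$. Labels are bounded by $2$ and are $1$-Lipschitz in $w$. Hence (1) applies with $L=C/\sqrt n$ to the index $(Rw,\tilde\Sigma^{1/2}u)$. The index set has diameter at most $4R$. Its width is at most $R\omega+n^{1/4}$, because $\|u\|\le n^{1/4}$ and $\operatorname{tr}\tilde\Sigma\le1$. The process vanishes at $u=0$, so taking $p=2$ finishes the proof. ∎

## B PROOF OF THEOREM 2

We choose small constants $c_0,c_1,c_2$ in that order, and then take $n$ large. Set
$$k=\lfloor c_0\Delta^2n\rfloor,\quad d=512k\le n,\quad\xi=n^{-11},\quad\zeta=\xi/t,\quad\beta=\sqrt{1-\zeta^2},\quad\nu=\sqrt{\log n/n}.$$
Since $\kappa t\ge\log^4n$, we have $\nu=o(\Delta)$.

Define the seed size $S$, the growth rate $\lambda_0$ and the feature scale $\eta$ by
$$S=\frac{\xi\zeta\max\{1,\tau\}}{\sqrt n},\qquad S(1+\lambda_0)^N=c_1,\qquad\eta=\frac{81920\sqrt d\,\lambda_0}{\kappa\tau}.$$
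Then $n^{-33}\le S\le n^{-22}$, so $\lambda_0\asymp(\log n)/N$ and $\lambda_0\le1$. Also $\eta\le C\sqrt{c_0}\le1$.

### B.1 THE MDP

**Code.** Choose sets $B_u\subseteq[d]$, for $u\in\{0,1\}^k$, of size $d/8$ and with pairwise intersections at most $d/32$. To obtain them, take the graphs of $2^k$ random words of length $64k$ over eight letters. Two words agree in more than a quarter of their positions with probability at most $e^{-2k}$, and $4^ke^{-2k}<1$.

**Tags.** There are $2k+2$ states called tags, each with a *level* $\sigma$. A random tag is *low* (level $0$) or *high* (level $1$) with probability $1/3$ each. Otherwise it is uniform on the *ordinary* tags $[k]\times\{0,1\}$, which have the distinct levels $j/(20k)$ for $1\le j\le2k$. The set $H_u=\{(l,u_l):l\in[k]\}$ has probability $1/6$.

**Patterns.** A *table* assigns tags to at most $n$ identifiers in $[n^3]$, with the low tag present and the mean level above $1/10$. Its *pattern* $y\in\mathbb R^{n^3}$ is the vector of centred levels on those identifiers, extended by zero and scaled to unit length.

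No centred level is zero, and the extreme entries correspond to levels $0$ and $1$. The pattern therefore determines the table. Let $u(y)_l$ select the less frequent of $(l,0)$ and $(l,1)$ in that table, with ties going to $0$.

Each pattern is a positive multiple of an integer vector of squared norm at most $n^5$. Non-parallel integer vectors have Gram determinant at least one, so
$$y^\top y'\le1-\xi\quad\text{for distinct patterns.}\tag{2}$$

**Logged pairs.** The weights consist of scalars $q_L,q_R,q_P,q_T,q_1,q_2,q_G$ and blocks $x\in\mathbb R^{n^3}$, $v\in\mathbb R^d$. The distribution $\mu$ gives mass $1/8$ to each row below, with $i\in[n^3]$ and $j\in[d]$ uniform. The initial state is $s_0$.

| Type | Feature | Reward | Next state |
|---|---|---|---|
| $(s_0,\text{left})$ | $e_L$ | $c_2\Delta$ | uniform probe |
| $(s_0,\text{right})$ | $e_R$ | $0$ | twin |
| probe $i$ | $\beta e_P+\zeta e^x_i$ | $0$ | random tag |
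| twin | $e_T$ | $0$ | random tag |
| clock 1 | $e_1$ | $1/4$ | terminal |
| clock 2 | $e_2$ | $0$ | clock 1 |
| gauge | $e_G$ | $0$ | $\text{gauge}'$ |
| amplifier $j$ | $\eta e^v_j$ | $0$ | $j'$ |

The logged states other than $s_0$ have one action. The terminal state is absorbing, with zero feature and zero reward.

**Unlogged pairs.** Append a second copy of the weight space, on which all logged features vanish. Its weights stay zero during training. An unlogged action is specified by a vector $f$ with $\|f\|\le1$. It has feature $(f,f)/8$ and reward zero, and leads to the terminal state. A transition into a state with such actions therefore has label $\frac1{16}\max_ff^\top\bar w$. Put
$$f_\chi=\frac{e_1-2e_2}{3},\qquad f_u=\frac{\mathbf 1_{B_u}-\frac12\mathbf 1}{\sqrt d},\qquad h_y=y-32(1-\xi)e_G-e_P-\frac{\mathbf 1}{\sqrt d},$$
where patterns lie in the $x$ block and indicator vectors lie in the $v$ block. The available actions are:

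- At a tag of level $\sigma$: $\sigma f_\chi$, and $f_u$ for each $u$ such that the tag is in $H_u$.
- At $\text{gauge}'$: $(y+f_\chi)/2$ for each pattern $y$.
- At $j'$: the zero vector, $\kappa f_u/40$ whenever $j\in B_u$, and $\kappa h_y/40$ whenever $j\in B_{u(y)}$.

Duplicating actions gives all states a common action set.

**Proof of (i).** The counts of features and actions follow from the construction. Given $w\in\mathbb B$, choose the seven scalar coordinates of $\theta^\circ$ to reproduce $\mathcal TQ_w$ on the first seven types, and set its other coordinates to zero.

The vector $(\theta^\circ_L-c_2\Delta,\theta^\circ_R,\theta^\circ_2)$ has norm at most $1/2$, because the three mean next-state features are orthogonal. Also $\theta^\circ_1=1/4$, and the remaining three coordinates have magnitude at most $1/10$. Thus $\theta=(\theta^\circ,-\theta^\circ)\in\mathbb B$.

Both $Q_\theta$ and $\mathcal TQ_w$ vanish on unlogged pairs. They differ only at amplifiers, by at most $\kappa$. Finally, every $Q^\pi$ equals $c_2\Delta$ at $(s_0,\text{left})$, $1/4$ and $1/8$ at the two clocks, and zero elsewhere. It is represented in the same way. ∎

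### B.2 A TYPICAL BATCH

Let $\hat p_j$ be the batch frequency of amplifier $j$. With probability at least $1-C/n$, the following hold.

**(E1)** The probe identifiers are distinct. The frequencies of the eight types, and of probes with low, high and ordinary tags, are within $C\nu$ of their probabilities. The probes therefore form a table. Call its pattern $y_*$, and put $u=u(y_*)$.

**(E2)** The frequencies of amplifiers in $B_u$ and of twins with tag in $H_u$ are within $C\nu$ of $1/64$ and $1/48$ respectively.

**(E3)** For all $u'\ne u$, $\hat p(B_u\cap B_{u'})\le1/200$. Moreover,
$$\max_j\hat p_j\le\frac{C\log n}{d},\qquad\sum_j\Big(\hat p_j-\frac1{8d}\Big)^2\le C\nu^2,\qquad\sum_j\hat p_j^2\le\frac5d .$$

**(E4)** The frequency of probes with tag in $H_u$ is at most $1/48-c\Delta$.

(E1) follows from the birthday bound and Hoeffding's inequality. For (E2), condition on the probes, which fixes $u$, and apply Hoeffding's inequality to the other samples.

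The first claim of (E3) follows from Hoeffding's inequality and a union bound over $4^k$ pairs, since each intersection has probability at most $1/256$ and $c_0$ is small. The next two follow from the Chernoff and bounded differences inequalities. For the last, count the pairs of samples at the same amplifier. This count has mean at most $n^2/d$ and variance at most $n^2/d+n^3/d^2$. It exceeds $2n^2/d$ with probability at most $2/n$.

For (E4), let $F_l$ be the difference between the probe counts of $(l,0)$ and $(l,1)$. The number of probes with tag in $H_u$ is half the number with ordinary tags, minus $\frac12\sum_l|F_l|$. Each $F_l$ has variance $V=n/(24k)\ge1$ and fourth moment at most $V+3V^2$. Hölder's inequality gives $\mathbb E|F_l|\ge\sqrt V/2$. By bounded differences, $\sum_l|F_l|\ge c\sqrt{nk}-Cn\nu$ with the required probability.

Fix a batch satisfying (E1)–(E4). We analyse the run without projection, and check afterwards that it stays in $\mathbb B$.

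### B.3 THE DYNAMICS

**Trackers.** Suppose a scalar $q$ is the whole prediction for a type of frequency $\hat p$, whose mean label in epoch $m$ is $I_m$. Then
$$q(m+1)=\rho\,q(m)+(1-\rho)I_m,\qquad\rho=(1-\alpha\hat p)^K .$$
We say that $q$ *tracks* $I$. Equivalently, $q(m)=\mathbb EI_{m-J}$, where $\Pr(J>j)=\rho^j$ for $j\ge0$ and $I_m=0$ for $m<0$. By (E1), $\rho\le e^{-\tau/9}$ and $1-\rho\asymp\min\{1,\tau\}$.

This covers every scalar except $q_P$. If there are $n_P$ probes, the updates preserve $\sum_ix_i=\zeta q_P/\beta$. Hence $q_P$ tracks $1+O(\zeta^2)$ times the mean probe label, with $\hat p=(\beta^2n_P+\zeta^2)/n$.

Let $x^\perp$ be $x$ centred over the observed identifiers. Then $\|x-x^\perp\|\le|q_P|$. Writing $Y^\perp$ for the centred probe labels, each step performs
$$x^\perp\leftarrow(1-\alpha\zeta^2/n)\,x^\perp+(\alpha\zeta/n)\,Y^\perp.\tag{3}$$

Write $\mathrm{tr}_m$ for any *transient* sequence, meaning one bounded in magnitude by $C\min\{1,e^{-c\tau(m-C)}\}$. Tracking preserves this property, as one sees by splitting on $J>m/2$. We use only a bounded number of such sequences. All are at most $n^{-50}$ from epoch
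$$m_0=\lceil C(1+\tau^{-1}\log n)\rceil$$
onwards. Note that $m_0=o(N)$ and $\lambda_0m_0=O(1)$.

**The pulse.** Put $\chi_m=f_\chi^\top w_m$. The coordinate $q_1$ increases towards $1/4$, and $2q_2$ tracks $q_1$ with some factor $\rho_2$. Thus $0\le\chi_m\le1/12$, and $\chi_m$ is transient. Since $2q_2(m+1)-2q_2(m)=3(1-\rho_2)\chi_m$,
$$\sum_{l<m}\chi_l=\frac{1-\mathrm{tr}_m}{12(1-\rho_2)}\le\frac1{12(1-\rho_2)}.\tag{4}$$

Now define
$$A_m=\frac{\mathbf 1^\top v(m)}{\sqrt d},\qquad h_m=h_{y_*}^\top w_m,\qquad g_m=32q_G(m).$$

**Lemma 3** *For every $m\le N$, we have $f_u^\top w_m=A_m/2\ge0$. Also $f_{u'}^\top w_m\le0$ for $u'\ne u$, and $h_y^\top w_m\le0$ for $y\ne y_*$.*

**Proof.** The claim holds at $m=0$. Suppose it holds in every epoch $l<m$. The labels in those epochs are then
$$\frac{\kappa}{1280}\max\{A_l,2h_l\}\,\mathbf 1[j\in B_u]\quad\text{and}\quad\max\Big\{\frac{\sigma\chi_l}{16},\frac{A_l}{32}\mathbf 1[\text{tag}\in H_u]\Big\},\tag{5}$$
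at amplifiers and at probes or twins respectively.

*The code block.* A step performs $v_j\leftarrow(1-\alpha\eta^2\hat p_j)v_j+\alpha\eta\hat p_jY_j$. Over the whole run, the relative loss from the first factor is at most
$$\vartheta=t\eta^2\max_j\hat p_j\le\frac{C\log^3n}{\kappa^2t}=o(1).$$
So $v(m)$ vanishes off $B_u$. On $B_u$ it equals a common nonnegative multiple of $\hat p_j$, up to factors in $[1-\vartheta,1]$. By (E2) and (E3), less than half of its mass lies in any other $B_{u'}$. This proves the claims about $f_u$ and $f_{u'}$. It also gives $\|v(m)\|\le CA_m$.

Summing the updates over $j$, for $l<m$,
$$(1-\vartheta/N)\big(A_l+\lambda\max\{A_l,2h_l\}\big)\le A_{l+1}\le A_l+\lambda\max\{A_l,2h_l\},\tag{6}$$
where $\lambda=64\hat p(B_u)\lambda_0=(1+O(\nu))\lambda_0$. In particular, $A_l\le A_m/(1-\vartheta)$ for $l\le m$.

*The stored table.* A probe label in (5) differs from $\sigma\chi_l/16$ by at most $A_l$. The centred levels have norm of order $\sqrt n$. So (3) gives
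$$\|x^\perp(m)-X_my_*\|\le\Gamma_m:=\tau\zeta\sum_{l<m}A_l\le2\xi A_m,\tag{7}$$
where $X_0=0$ and
$$X_{l+1}=(1-\alpha\zeta^2/n)^KX_l+b\chi_l,\qquad b\asymp\tau\zeta/\sqrt n .$$
Put $X_*=b/(12(1-\rho_2))$, so that $\xi X_*\asymp S$. By (4) and $t\zeta^2/n\le\xi^2$,
$$X_m\ge0,\qquad(1-\xi^2-\mathrm{tr}_m)X_*\le X_m\le X_* .\tag{8}$$
From (5) we also have $0\le q_P(m)\le A_m+\mathrm{tr}_m$.

*The gauge.* The sequence $g$ tracks $\max_yy^\top x+\chi$, with some factor $\rho_G$. Since $y_*$ is orthogonal to $x-x^\perp$,
$$X_l-\Gamma_l\le\max_yy^\top x(l)\le X_l+\Gamma_l+q_P(l).$$
Moreover, $b\le\xi\min\{1,\tau\}\le1-\rho_G$. Hence $g_l\ge X_l-\Gamma_l$ implies
$$g_{l+1}\ge X_l-\Gamma_l+b\chi_l\ge X_{l+1}-\Gamma_{l+1}.$$
Together with the upper bound on the tracked input, this yields
$$X_m-\Gamma_m\le g_m\le X_*+CA_m+\mathrm{tr}_m.\tag{9}$$

*Wrong patterns.* For $y\ne y_*$, equations (2), (7) and (9) give
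$$h_y^\top w_m\le\big[(1-\xi)X_m+\Gamma_m+q_P\big]-(1-\xi)(X_m-\Gamma_m)-q_P-A_m\le2\Gamma_m-A_m\le0.$$
This completes the induction. ∎

**Lemma 4** *We have $A_m\le Cc_1$ for all $m\le N$, and $A_m\ge cc_1$ for $N-m_0\le m\le N$. The run never leaves $\mathbb B$.*

**Proof.** Apply (7)–(9) to $y_*$. For all $m$, this gives $h_m\le\xi X_*$. For $m\ge m_0$, it gives
$$h_m\ge(\xi-\xi^2)X_*-CA_m-\mathrm{tr}_m\ge\xi X_*/2-CA_m .$$
Thus $\max\{A_m,2h_m\}\le A_m+CS$ always, and $\max\{A_m,2h_m\}\ge\max\{A_m,cS\}$ for $m\ge m_0$.

The upper half of (6) now yields $A_m\le CS(1+\lambda)^m$. The lower half yields $A_{m_1}\ge cS$ at $m_1=m_0+\lceil1/\lambda\rceil=o(N)$. Thereafter it yields $A_m\ge cS(1+\lambda)^{m-m_1}$. Since $\lambda m_1=O(1)$ and $S(1+\lambda)^N=(1+o(1))c_1$, both bounds on $A_m$ follow, with constants independent of $c_1$.

For small $c_1,c_2$, we get $\|v\|\le1/4$, $q_1\le1/4$ and $q_2\le1/8$. The other five scalars and $\|x\|$ are at most $1/20$ in magnitude. Within an epoch, each tracker, each $v_j$ and $x^\perp$ moves along the segment joining its endpoint values. Hence $\|w\|<1$ at every step. ∎

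Both forms of projection therefore leave this run unchanged.

### B.4 PROOF OF (ii) AND (iii)

**Generalisation gap.** Put $Y=A_N/32\ge c$. At $w_N$, the probe and twin labels equal $Y\mathbf 1[\text{tag}\in H_u]$ up to $n^{-50}$, and probe predictions equal $q_P$ up to $O(\zeta)$. By (5) and (E4), $q_P\le Y/5$. A probe with tag in $H_u$ therefore has a larger loss than any other probe, by
$$Y^2-2Yq_P-O(\xi)\ge Y^2/2 .$$
By (E1) and (E4), the probes contribute at least $c\Delta-C\nu$ to $\mathcal G(w_N)$.

Split the twins according to $H_u$ and the amplifiers according to $B_u$. On each remaining cell the loss is constant up to $O(\xi)$, apart from a term $O(v_j)$ at amplifier $j$. The constant parts contribute $O(\nu)$ by (E1) and (E2). The terms $O(v_j)$ contribute $O(\nu)$ by (E3) and Cauchy–Schwarz. As $\nu=o(\Delta)$, we obtain $\mathcal G(w_N)\ge c\Delta$.

**Regret.** A step of any of $q_L,q_R,q_P,q_T$ can be written as
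$$q\leftarrow(1-\alpha/8)\,q+(\alpha/8)\big(I+O(\nu)\big),\tag{10}$$
where $I$ is its mean label. We may thus treat all four as trackers with a common rate.

By (5), (E2) and (E4), $q_T-q_P$ tracks an input that is at least $c\Delta A_m-\mathrm{tr}_m-C\nu$. In turn, $q_R-q_L$ tracks $(q_T-q_P)/2-c_2\Delta+O(\nu)$. Two independent tracking delays sum to at most $m_0$ with probability at least $1/2$. Lemma 4 therefore gives, at epoch $N$,
$$q_T-q_P\ge c\Delta,\qquad q_R-q_L\ge(c-c_2)\Delta,$$
with $c$ independent of $c_2$. Take $c_2\le c/2$. The greedy policy goes right, and its regret is $c_2\Delta$.

**Backup error.** The function $\mathcal TQ_{w_{N-1}}$ takes a single value $Y'$ on the twin and on all probes. The weights of its projection solve
$$(\Sigma+\lambda'I)\theta=P[\phi\,\mathcal TQ_{w_{N-1}}]$$
for some Lagrange multiplier $\lambda'\ge0$. The projection thus equals $Y'/(1+8\lambda')$ on the twin and $Y's/(s+8\lambda')$ on the probes, where $s=\beta^2+\zeta^2/n^3$. These values differ by $O(\zeta^2)$. The corresponding values of $Q_{w_N}$ differ by at least $c\Delta$. Hence $\mathcal E\ge c\Delta^2$.

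**Fresh batches.** Put $\nu'=\sqrt{\log n/n'}+\zeta$. Given the target weights, probe and twin labels have the same distribution. Apply Hoeffding's inequality and a union bound over epochs. With probability at least $1-1/n$, in every epoch their sample means differ by $O(\nu')$ and all type frequencies are $1/8+O(\nu')$.

Each epoch starts in $\mathbb B$, and $x$ stays bounded during it by the proof of Lemma 1. So (10) holds with $\nu'$ in place of $\nu$. Projection multiplies all weights by the same number in $(0,1]$, and hence $|q_T-q_P|\le C\nu'$ throughout. Each step then performs
$$q_L-q_R\leftarrow(1-\alpha/8)(q_L-q_R)+(\alpha/8)\big(c_2\Delta+O(\nu')\big).$$
The last term is positive when $n'\ge C\Delta^{-2}\log n$. Therefore $q_L>q_R$, and the greedy policy is optimal. ∎

## C PROOFS OF THEOREMS 3 AND 4

Suppose $w_{N-1}$ lies in an envelope of width $\omega$. Let $w$ be the result of the next $K$ projected steps. Let $L$ and $\hat L$ be the population and batch squared losses against $Y_{w_{N-1}}$, and let $\theta$ minimise $L$ on $\mathbb B$. Then $Q_\theta=\Pi\mathcal TQ_{w_{N-1}}$, and convexity of $\mathbb B$ gives
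$$E:=(w-\theta)^\top\Sigma(w-\theta)\le L(w)-L(\theta).$$

On a convex $1$-smooth function, $K$ projected gradient steps of size $\alpha\le1$ leave suboptimality at most $r^2/(2\alpha K)$, where $r$ is the initial distance to a minimiser (Beck & Teboulle, 2009, Theorem 3.1). Applied to $\hat L/2$, this gives $\hat L(w)-\hat L(\theta)\le4/\tau$. Put $\hat\Sigma=P_n\phi\phi^\top$ and expand the squares:
$$E\le\frac4\tau+2\|\Sigma-\hat\Sigma\|+2Z\sqrt{E+4n^{-1/2}} .$$
The last term is at most $2Z^2+E/2+2n^{-1/2}$. Since $\mathbb E\|\Sigma-\hat\Sigma\|\le n^{-1/2}$, Lemma 2(ii) gives
$$\mathbb EE\le C\Big(\frac1\tau+\frac{\omega^2}{n}+\frac1{\sqrt n}\Big).\tag{11}$$

**Proof of Theorem 3.** Use (11) with $\omega=6t\sqrt{2\log(4n)}$. The term $n^{-1/2}$ is absorbed because $1/\tau+t^2/n\ge n^{-1/3}$.

For the lower bound, take one logged pair that leads to a terminal state with zero feature. Give it scalar feature and reward both equal to $\min\{1,(2t)^{-1/2}\}$. The ideal weight is $1$, whereas $w_N\le1/2$ by Bernoulli's inequality. So $\mathcal E\ge c\min\{1,1/t\}$, which suffices when $t<\log^4n$. For larger $t$, take the worse of this problem and the one in Theorem 2 with $\kappa=1$. ∎

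**Proof of Theorem 4.** Each distillation update reduces $\|w-u\|^2$ by at least $2\epsilon^2-\epsilon^2$, and projection cannot increase it. There are therefore at most $\epsilon^{-2}$ updates.

Let $W(D)$ be the set of all vectors obtained from $0$ by at most $\epsilon^{-2}$ projected additions of $\pm\epsilon\phi_i$. On $2n$ transitions it has at most $(4n+1)^{1/\epsilon^2}$ points. It is thus an envelope of width $\sqrt{2\log(4n+1)}/\epsilon$, and it contains every $w_m$. Lemma 2(i) gives the bound on the gap.

When distillation stops,
$$\|Q_u-Q_w\|_{L^2(\mu)}^2\le\epsilon^2+4\|\Sigma-\hat\Sigma\| .$$
Combining this with (11) gives
$$\mathbb E\,\mathcal E\le C\Big(\frac1\tau+\epsilon^2+\frac{\log n}{n\epsilon^2}+\frac1{\sqrt n}\Big),$$
which is the claim for $\epsilon=(\log n/n)^{1/4}$. ∎
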